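\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\C{\mathcal{C}}
\def\M{\mathcal{M}}
\def\En{\mathcal{E}}
\def\Pb{\overline{\Phi}}
\def\Ot{\widetilde{O}}
\def\Ft{\widetilde{F}}
\def\tr{\mathop{\mathrm{tr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{In High Dimension, Optimal Gaussian Quantizers with $n+2$ to $2n-1$ Codewords Are Unions of Two Permutation Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unions of permutation codes are normally used for their simple encoding, at a presumed cost in distortion. We identify a range of codebook sizes in which there is no such cost. For a memoryless Gaussian source, squared error, sufficiently large dimension $n$, and $n+2\le N\le 2n-1$, every optimal $N$-point vector quantizer is, up to rotation, the union of two permutation codes acting on complementary blocks of coordinates. One is a cross-polytope and the other is a regular simplex. The optimal design has a sharp transition at $N-n\sim n/\sqrt{2\ln n}$. Below it the two subcodes share their center. Above it their centers separate and the cross-polytope has one more axis. The optimum is unique outside the transition window.
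\end{abstract}

\section{Introduction}
A permutation source code \cite{Slepian,BJW} is generated from one initial codeword by permutations and, in one variant, sign changes. Nguyen, Varshney, and Goyal \cite{NVG} studied unions of such codes, which lie on concentric spheres and retain a simple nearest-neighbor encoder. They reduced the design to low-dimensional problems, suggested the use of other groups, and left theoretical guarantees open. The strongest possible guarantee would be that a structured code is as good as any vector quantizer (VQ) of the same size and dimension.

Exact results of this kind are scarce. Beyond one dimension, optimal Gaussian quantizers have been determined for two codewords \cite{Flury} and recently for three \cite{GouLong}. With $N\le n+1$ codewords in $\R^n$, the dimension imposes no constraint and the regular simplex is the natural candidate. With $N=2n$ the natural candidate is the cross-polytope. Between these sizes the dimension constraint is active, and no regular polytope is available when $n$ is large.

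We solve this intermediate case for all sufficiently large $n$. Every optimal codebook has two initial codewords. The first generates a Variant~II permutation code on one block of coordinates, and the second generates a Variant~I code on the remaining block. This is the construction of \cite{NVG} for a group that permutes each block separately. The block sizes and the relative position of the subcodes change abruptly when $N-n$ passes $n/\sqrt{2\ln n}$.

The range $n+2\le N\le2n$ is familiar from spherical packing. There Rankin's bound \cite{Rankin} is attained by many inequivalent configurations, which Kuperberg classified \cite{Kuperberg}. The orthogonal union of a simplex and a cross-polytope is one of them, and it is singled out in the study of softmax codes by Alcala \emph{et al.} \cite{Alcala}. Zlatanov \cite{Zlatanov} studies this range for channel coding at high signal-to-noise ratio. Those problems fix the norms, and their limiting criteria are governed by pairwise distances. Quantization distortion depends on entire Voronoi cells, and here the norms are free. Mulgund's proof of the weak simplex conjecture \cite{Mulgund} treats Gaussian maxima with equal norms and no rank constraint. We use his product inequality and tilting argument in Lemma~\ref{lem:product}. Our first use of that lemma, a bound to which each codeword contributes only through its norm, parallels a step in \cite{GouLong}.

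Section~\ref{sec:back} collects background, and Section~\ref{sec:codes} defines the codes and states the theorem. Section~\ref{sec:reg} shows that optimal codewords have nearly equal norms and few appreciable correlations. Section~\ref{sec:design} analyzes the best structured codes, and Section~\ref{sec:rank} compares them with arbitrary codebooks. Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:back}
Let $X\sim\mathcal N(0,I_n)$ and $\C=\{c_1,\ldots,c_N\}$. The per-letter distortion is $D=n^{-1}E[\min_i\|X-c_i\|^2]$. A minimizing codebook exists \cite{GL}, and we call it \emph{optimal}. We write $\phi$, $\Phi$, and $\Pb=1-\Phi$ for the standard normal density, distribution function, and tail.

Limits are taken as $n\to\infty$, uniformly in $n+2\le N\le2n-1$. Both $x\lesssim y$ and $x=\Ot(y)$ mean $|x|\le(\ln N)^{O(1)}y$. The symbol $c_*$ denotes a positive constant that may change between lines. The matrix norm $\|\cdot\|$ is the Frobenius norm.

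\subsection{Quantizers and Gaussian Maxima}
We have $nD=n-2G$, where
\[
G=E[\max_iY_i],\qquad Y_i=\ip{c_i}{X}-\|c_i\|^2/2 .
\]
Write $c_i=\sigma_iu_i$ with $\|u_i\|=1$, and put $\xi_i=\ip{u_i}{X}$, $\rho_{ij}=\ip{u_i}{u_j}$, and $\Sigma_{ij}=\ip{c_i}{c_j}$. The \emph{gain} $G$ depends only on $\rho$ and the norms, and it is defined for every correlation matrix. A codebook in $\R^n$ has $\mathrm{rank}\,\rho\le n$.

Let $p_i$ be the probability of cell $i$. Let $w_{ij}$ be the Gaussian area of the facet between cells $i$ and $j$, divided by $\|c_i-c_j\|$. Gaussian integration by parts gives
\begin{equation}
dG=\tfrac12\tr(\Omega\,d\Sigma),\qquad \Omega_{ij}=-w_{ij}\ \ (i\ne j),\qquad \Omega\one=-p .
\label{eq:grad}
\end{equation}
At a critical codebook, $\Omega\Sigma=0$.

With $b_i(t)=t/\sigma_i+\sigma_i/2$, we also have
\begin{equation}
G=\int\big(1_{\{t>0\}}-F(t)\big)\,dt,\qquad F(t)=\Pr(\xi_i\le b_i(t)\text{ for all }i).
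\label{eq:layer}
\end{equation}
For $t>0$, the inequality $b_i^2\ge2t$ gives $\phi(b_i),\Pb(b_i)\le e^{-t}$. (A zero codeword has $b_i=\infty$ and an arbitrary direction.) Since $\max_iY_i$ is convex in $X$, the function $F$ is log-concave \cite{Prekopa}.

\subsection{Independent Scores}
Let $\sigma$ be the expected maximum of $N$ independent standard normal variables, and define
\[
L=\sigma^2,\quad \tau=t-L/2,\quad b=t/\sigma+\sigma/2,\quad F_0=\Phi(b)^N,\quad \nu=N\Pb(b).
\]
Orthogonal codewords of common norm $\sigma'$ have gain $\sigma'\sigma-\sigma'^2/2$. This is largest at $\sigma'=\sigma$, where it equals $L/2$.

Standard extreme-value estimates \cite{LLR} give $L\sim2\ln N$ and $e^{-L/2}\asymp\sigma/N$. Uniformly for $|\tau|\le L^{1/4}$, $\nu$ is asymptotic to a constant times $e^{-\tau}$, and $N\phi(b)\sim\sigma\nu$. Both $\int F_0\nu\,dt$ and $\int F_0\nu^2\,dt$ tend to $1$.

Put $I=[t_0,L^2]$, where $\nu(t_0)=L^2$. On $I$ we have $e^{-t}\lesssim1/N$. The part of (\ref{eq:layer}) above $I$ is smaller than every power of $N$. The next lemma controls the part below $I$.

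\begin{lem}\label{lem:tail}
If $F$ is a log-concave distribution function and $\int_I|F-F_0|\,dt\le N^{-1/7}$, then $F(t_0)$ and $\int_{-\infty}^{t_0}F\,dt$ are smaller than every power of $N$.
\end{lem}
\begin{IEEEproof}
Choose $t'$ with $\nu(t')=(\ln N)/100$. Integrating over unit intervals gives $F(t'+1)\ge N^{-0.01}/2$ and $F(t'-2)\le N^{-0.02}$. Thus $\ln F$ has slope at least $0.003\ln N$ to the left of $t'-2$. Finally, $t'-t_0\to\infty$.
\end{IEEEproof}

\subsection{A Product Inequality}
Let $\xi_i$ be jointly Gaussian standard normal variables. If $f_i\ge0$ are bounded and log-concave, with $E[f_i(\xi_i)]>0$ and $E[\xi_if_i(\xi_i)]=0$, then
\begin{equation}
E\big[{\textstyle\prod_i}f_i(\xi_i)\big]\ge{\textstyle\prod_i}E[f_i(\xi_i)] .
\label{eq:MNT}
\end{equation}
This is \cite[Lemma~4.1]{Mulgund}, a case of the centered inequalities of Milman, Nakamura, and Tsuji; see also \cite{NT}. The following is Mulgund's argument with unequal thresholds.

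\begin{lem}\label{lem:product}
If all $b_i$ exceed an absolute constant, then
\[
\ln\Pr(\xi_i\le b_i\text{ for all }i)\ge-\sum_i\big(\Pb(b_i)+O(\phi(b_i)^2)\big).
\]
\end{lem}
\begin{IEEEproof}
For $y>0$ let $\Lambda(y)=\min_a\{a^2/2+\ln\Phi(y-a)\}$. This function is concave, tends to $-\infty$ at $0$, and has the minimizer $a(y)>0$ as its derivative. For large $y$ we have $a(y)=O(\phi(y))$, so $\Lambda(y)\ge-\Pb(y)-O(\phi(y)^2)$.

Choose $z$ to maximize $\sum_i\Lambda(y_i)-\|z\|^2/2$, where $y_i=b_i+\ip{u_i}{z}$. Then $z=\sum_ia(y_i)u_i$. The functions $f_i(x)=e^{a(y_i)x}1_{\{x\le y_i\}}$ satisfy the hypotheses of (\ref{eq:MNT}) and have means $e^{\Lambda(y_i)}$. By a shift of $X$, their product has mean $e^{\|z\|^2/2}\Pr(\xi_i\le b_i\text{ for all }i)$. The log-probability is therefore at least the maximum value, which is at least the value at $z=0$.
\end{IEEEproof}

\section{Permutation Codes on Two Blocks}
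\label{sec:codes}
\subsection{Construction and Encoding}
Let $2q+s=N$. A \emph{two-block code} is a subset of $\R^q\times\R^s$ of the form
\begin{equation}
\{(\pm a\,e_k,\ \alpha\one):k\le q\}\ \cup\ \{(0,\ a'e_i+\alpha'\one):i\le s\}.
\label{eq:code}
\end{equation}
It consists of two orbits under signed permutations of the first block and permutations of the second. The subcodes have compositions $(1,q-1)$ and $(1,s-1)$, and each lies on a sphere about the origin. We refer to their codewords as $q$ \emph{pairs} and $s$ \emph{singles}.

Put $m=N-n$. Two kinds of two-block code fit in $n$ dimensions:

\emph{Centered:} $q=m-1$, $\alpha=0$, and $\alpha'=-a'/s$. Both subcodes have centroid zero, and the code lies in a hyperplane of $\R^{n+1}$.

\emph{Offset:} $q=m$, so that $q+s=n$. All four parameters are free.

Nearest-neighbor encoding follows the two steps of \cite[Prop.~1]{NVG}. The largest magnitude in the first block and the largest entry in the second (for $a'>0$) select two candidates, and the closer one is kept. This takes $O(n)$ operations.

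\subsection{Optimality}
\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is an $n_0$ such that the following hold for $n\ge n_0$ and $n+2\le N\le2n-1$.
\begin{enumerate}
\item Every optimal $N$-point codebook for $\mathcal N(0,I_n)$ is, up to a linear isometry, a centered or an offset two-block code. At most one code of each kind is optimal.
\item The optimal codebook is unique and centered if $N-n\le(1-\varepsilon)n/\sqrt{2\ln n}$. It is unique and offset if $N-n\ge(1+\varepsilon)n/\sqrt{2\ln n}$.
\end{enumerate}
Uniformly over this range of $N$, the least distortion satisfies
\begin{equation}
nD=n-\sigma^2-\sigma^2\,\frac{2n-N}{N^2}+o\Big(\frac{\ln n}{n}\Big).
\label{eq:D}
\end{equation}
\end{thm}

An informal account may help in following the proof. In units of $1/(2N^2)$, a small correlation $r$ between two codewords reduces the gain by about $2(e^{Lr}-1-Lr)$, apart from a linear term fixed by centering. Each missing dimension forces a linear dependence among the codewords. An antipodal pair supplies one at cost $2L$, whereas a dependence spread over many codewords generally costs order $L^2$. The exception is to make the two centroids coincide, which costs $(2q/N)^2L^2/2$. This equals $2L$ at the stated transition.

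\section{Regularity of Optimal Codebooks}
\label{sec:reg}
Call a codebook \emph{regular} if, for all $i\ne j$,
\begin{equation}
|\sigma_i-\sigma|\le N^{-1/3},\qquad \rho_{ij}\le L^{-1/3},\qquad \sum_k\rho_{ik}^2\le e^{\sqrt L}.
\label{eq:regular}
\end{equation}
These conditions are convex in $\rho$ and the norms. They imply $\|\rho\|\le N^{1/2+o(1)}$.

\begin{prop}\label{prop:reg}
For large $n$, every optimal codebook is regular.
\end{prop}

The proof occupies this section. Let $\C$ be optimal.

\subsection{Bounds for the Whole Codebook}
For a norm $\sigma'$, put $b'=t/\sigma'+\sigma'/2$ and $\ell(\sigma')=\min(|\sigma'-\sigma|,1)$. The function $\psi(\sigma')=\int_Ie^{-\nu}\Pb(b')\,dt$ satisfies
\begin{equation}
\psi(\sigma')\le\psi(\sigma)-c_*\ell(\sigma')^2/N+\Ot(N^{-2}).
\label{eq:psi}
\end{equation}
Indeed, $\psi'(\sigma)=\Ot(N^{-2})$ because $\sigma$ is the best common norm for independent scores. For $|\sigma'-\sigma|\le\frac12$, differentiation gives $N\psi''(\sigma')\le-c_*$. For other $\sigma'$, use $b'^2=2t+(t/\sigma'-\sigma'/2)^2$ when $|\tau|\le L^{1/4}$, and $\Pb(b')\le e^{-t}$ for larger $\tau$. This gives $\psi(\sigma')\le(e^{-1/8}+o(1))\psi(\sigma)$.

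Let $\Ft=\exp(-\sum_i\Pb(b_i))$. Lemma~\ref{lem:product} gives $F\ge\Ft-\Ot(1/N)$ on $I$. By $e^x\ge1+x$,
\[
\int_I(\Ft-e^{-\nu})\,dt\ge\sum_i\big(\psi(\sigma)-\psi(\sigma_i)\big).
\]
The codebook with $m$ antipodal pairs and $2n-N$ singles on orthogonal axes, all of norm $\sigma$, has distribution function at most $F_0$. Optimality thus gives $\int(F-F_0)\,dt\le0$. Combining these facts with (\ref{eq:psi}),
\begin{equation}
\sum_i\ell(\sigma_i)^2\lesssim1,\qquad \int_I|F-\Ft|\,dt\lesssim1/N .
\label{eq:global}
\end{equation}
Consequently, on $I$,
\begin{equation}
\sum_i(\phi(b_i)-\phi(b))^2\lesssim N^{-2},\qquad \Ft=F_0\,\big(1+\Ot(N^{-1/2})\big).
\label{eq:global2}
\end{equation}

\subsection{The Value of One More Codeword}
Let $R$ be obtained from $\C$ by deleting $\Ot(1)$ codewords. Let $K_t$ be the event that $Y_k\le t$ for all $k\in R$, and put $F_R=\Pr(K_t)$ and $\Delta=|F_R-\Ft|+1/N$. Then $\int_I\Delta\,dt\lesssim1/N$, and Lemma~\ref{lem:tail} applies to $F_R$. Adding the codeword $\sigma'u$ to $R$ increases the gain by
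\[
V_R(\sigma'u)=\int\Pr\big(K_t,\ \ip{u}{X}>b'\big)\,dt .
\]
Define
\[
\bar u=\sum_{k=1}^Nu_k,\quad \En(u)=\sum_{k=1}^N\ip{u}{u_k}^2,\quad
V_0=\int_I\Ft\,\Pb(b)\,dt,\quad V_1=\int_I\Ft\,\phi(b)^2\,dt .
\]

\begin{lem}\label{lem:insert}
For every unit vector $u$, every $\sigma'$, and every $0\le\alpha\le1/L$,
\begin{align}
V_R(\sigma'u)&\le V_0-V_1\ip{\bar u}{u}-c_*\frac{\ell(\sigma')^2}{N}-c_*\frac{\En(u)}{L^2N^2}+\Ot(N^{-2}),\label{eq:up}\\
\sup V_R&\ge V_0-\alpha V_1\ip{\bar u}{u}-\Ot(N^{-2})\big(1+\alpha^2\En(u)\big).\label{eq:low}
\end{align}
\end{lem}
\begin{IEEEproof}
Put $S_t=\sum_{k\in R}\phi(b_k)u_k$. By (\ref{eq:global2}),
\begin{equation}
\ip{S_t}{u}=\phi(b)\ip{\bar u}{u}+\Ot\big((1+\sqrt{\En(u)})/N\big).
\label{eq:S}
\end{equation}
Let $\zeta$ be a standard normal variable, jointly Gaussian with $X$, whose correlations $r_k$ with $\xi_k$ satisfy $|r_k|\le2/L$ for $k\in R$. Set
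\[
H(x)=\sum_{k\in R}\big[\Pr(\xi_k>b_k\mid\zeta=x)-\Pb(b_k)\big].
\]
For $t\in I$ and $|x|\le10\sigma$, we have $H(x)\lesssim1$, and Lemma~\ref{lem:product} gives
\begin{equation}
\Pr(K_t\mid\zeta=x)\ge\Ft e^{-H(x)}-\Ot(1/N).
\label{eq:cond}
\end{equation}
The event $|\zeta|>10\sigma$ has probability below $N^{-50}$ and does not affect any estimate below.

\emph{Lower bound.} Choose a unit vector $z$ orthogonal to $u$ and $\bar u$, with $\En(z)\le6$ and $|\ip{z}{u_k}|\le1/L$ for all $k$. A random choice succeeds with positive probability. Let $v=\alpha u+\sqrt{1-\alpha^2}\,z$ and $\zeta=\ip{v}{X}$. Taylor expansion in the $r_k$ gives $H(x)=x\ip{S_t}{v}+\Ot(\En(v)/N)$, where $\En(v)\le2\alpha^2\En(u)+12$. Use $e^{-H}\ge1-H$ in (\ref{eq:cond}), integrate over $x>b$ and $t\in I$, and apply (\ref{eq:S}). This bounds $V_R(\sigma v)$ as in (\ref{eq:low}).

\emph{Two conditional moments.} Let $I'=[t_1,3L]$, where $F_0(t_1)=L^a/N$ and $a$ is a large constant. Since $F_R$ is increasing and $(\ln\Ft)'\lesssim1$, averaging over $[t,t+L^{-a/2}]$ shows that $\Delta/\Ft\lesssim L^{-a/2}$ on $I'$. The hidden exponent does not depend on $a$.

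Fix $t\in I'$ and let $\xi=\ip{u}{X}$. Take $\zeta=\xi/L+\sqrt{1-L^{-2}}\,Z$ with $Z$ an independent standard normal variable. By (\ref{eq:cond}), the function $\Pr(K_t\mid\zeta)-\Ft(1-H)$ is at least $\Ft(e^{-H}-1+H)-\Ot(1/N)$. Its mean is $F_R-\Ft$. Therefore its $L^1$ norm and $\Ft E[H^2]$ are both $\Ot(\Delta)$.

The inner products of $H$ with $\zeta$ and $\zeta^2-1$ are $\ip{S_t}{u}/L$ and $\kappa_t/L^2$, where
\[
\kappa_t=\sum_{k\in R}\ip{u}{u_k}^2\,b_k\phi(b_k).
\]
Testing against these two polynomials and using Bessel's inequality gives
\begin{equation}
\begin{gathered}
E[\xi;K_t]=-\Ft\ip{S_t}{u}+\Ot(\Delta),\qquad E[\xi^2-1;K_t]=-\Ft\kappa_t+\Ot(\Delta),\\
\Ft\big(\ip{S_t}{u}^2+\kappa_t^2\big)\lesssim\Delta .
\end{gathered}
\label{eq:mom}
\end{equation}
Let $\mu$ and $1-\kappa$ be the mean and variance of $\xi$ given $K_t$. Then $\mu^2\lesssim\Delta/\Ft$ and $\kappa=\kappa_t+\Ot(\Delta/\Ft)$. Fix $a$ so large that $|\mu|\le1/L$.

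\emph{From moments to tails.} The conditional density of $\xi$ is $\phi$ times a log-concave function \cite{Prekopa}. It is therefore the image of the normal law under an increasing $1$-Lipschitz map \cite{Caffarelli}. Write this map as $\mu+z-\vartheta(z)$, with $E[\vartheta(Z)]=0$ and $0\le\vartheta'\le1$. Then $0\le\kappa\le2\int\phi\,\vartheta'$. For $z\ge1$, the bound $\phi(y)\le(1+|y|)\Phi(y)$ gives
\[
\vartheta(z)=\int_{-\infty}^z\Phi\,\vartheta'-\int_z^\infty\Pb\,\vartheta'\ \ge\ \frac{\kappa}{2+2z}-3\phi(z).
\]
For $0.9\sigma\le b'\le10\sigma$, take $z=b'-\mu+\kappa/L^2-6\phi(b')$. The map sends $z$ to at most $b'$, so
\begin{equation}
\Pr(\xi>b'\mid K_t)\le\Pb(z)\le\Pb(b')+\phi(b')\Big(\mu-\frac{\kappa}{2L^2}+\Ot(\mu^2+\phi(b'))\Big).
\label{eq:tailc}
\end{equation}

\emph{Upper bound.} For $t_0\le t<t_1$, use $K_t\subset K_{t_1}$ and (\ref{eq:tailc}) at level $t_1$. These levels contribute $\Ot(N^{-2})$ to $V_R$. So do the levels outside $[t_0,3L]$. Hence (\ref{eq:mom}) and (\ref{eq:tailc}) give
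\[
V_R(\sigma'u)\le\int_{I'}\Ft\Big[\Pb(b')-\phi(b')\Big(\ip{S_t}{u}+\frac{\kappa_t}{2L^2}\Big)\Big]dt+\Ot(N^{-2}).
\]
Write $\ell=\ell(\sigma')$. By (\ref{eq:psi}) and (\ref{eq:global2}), the first term contributes at most $V_0-c_*\ell^2/N+\Ot(N^{-2}+\ell N^{-3/2})$. By (\ref{eq:mom}), replacing $\phi(b')$ with $\phi(b)$ costs $\Ot(\ell N^{-3/2})$. By (\ref{eq:global}), $N\kappa_t\ge c_*\En(u)-\Ot(1)$ for $0\le\tau\le1$. Now apply (\ref{eq:S}), and absorb the errors linear in $\ell$ and $\sqrt{\En(u)}$ into the negative quadratic terms.
\end{IEEEproof}

\subsection{Exchanging a Codeword}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:reg}]
Each $c_i$ maximizes $V_{\C\setminus\{c_i\}}$. Since $\sum_k\ip{\bar u}{u_k}\ge0$, some $k$ has $\ip{\bar u}{u_k}\ge0$. For this $k$, (\ref{eq:up}) gives $\sup V_{\C\setminus\{c_k\}}\le V_0+\Ot(N^{-2})$. Then (\ref{eq:low}) shows that, for every $u$,
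\[
-V_1\ip{\bar u}{u}\le\Ot(N^{-2})\big(\alpha^{-1}+\alpha\En(u)\big).
\]
Take $1/\alpha$ to be a sufficiently large power of $L$. It follows that (\ref{eq:up}) remains true without the term $-V_1\ip{\bar u}{u}$. Comparison with (\ref{eq:low}) at $\alpha=0$ gives $\ell(\sigma_i)^2\lesssim1/N$ and $\En(u_i)\lesssim1$ for every $i$. These are the first and third conditions in (\ref{eq:regular}).

Suppose $\rho_{12}>L^{-1/3}$. Let $R$ contain the indices $k$ with $|\rho_{1k}|,|\rho_{2k}|\le1/L$. It omits $\Ot(1)$ indices, and
\[
V_{\C\setminus\{c_1\}}(c_1)\le V_R(c_1)-\int\Pr(K_t,\ Y_1>t,\ Y_2>t)\,dt .
\]
The preceding bounds force the integral to be $\Ot(N^{-2})$.

Let $\zeta$ be the standardized sum $\xi_1+\xi_2$, and let $x_0=(\sigma+a_0)\sqrt{2/(1+\rho_{12})}$ for a large constant $a_0$. Take $0\le\tau\le1$ and condition on $\zeta=x\in[x_0,x_0+1]$. By (\ref{eq:cond}), $K_t$ has probability bounded below independently of $a_0$. Each of the events $Y_1\le t$ and $Y_2\le t$ has probability at most $\Pb(a_0-1)$. The integral is thus at least $c_*\phi(x_0+1)\ge N^{-2}e^{\sqrt L}$, a contradiction.
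\end{IEEEproof}

\section{Design within the Two-Block Family}
\label{sec:design}
\subsection{A Second-Order Expansion}
Put $\eta=\exp(-L^{1/4})$ and $g(r)=\exp(Lr/(1+r))$, with $g(-1)=0$.

\begin{lem}\label{lem:hess}
Fix $K$. At a regular codebook with $\rho\succeq N^{-K}I$,
\[
Np_i=1+O(\eta),\qquad N^2w_{ij}=(1+o(1))g(\rho_{ij})+O(\eta).
\]
The second derivative of $G$ in a direction $d$ for $\rho$ and $\delta$ for the norms satisfies
\begin{equation}
-2N^2G''=L^2\sum_{i\ne j}(1+o(1))g(\rho_{ij})d_{ij}^2+2N\|\delta\|^2+\mathcal R(d,\delta).
\label{eq:hess}
\end{equation}
Here $\mathcal R$ is a quadratic form with
\[
|\mathcal R(d,\delta)|\le O\big(L^2\|d\one\|^2/N+\eta\|d\|^2\big)+o(N\|\delta\|^2).
\]
\end{lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

We also use a crude smoothness property. The $w_{ij}$ and the Hessian of $G$ with respect to the codewords are built from the $p_i$ and from Gaussian integrals of polynomials over Voronoi facets. In a regular codebook every triangle of codewords has altitudes at least $1$. Moving the codewords by a small distance $r$ therefore changes these quantities by at most $N^{O(1)}r$.

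In particular, replacing $\rho$ with $(1-N^{-K})\rho+N^{-K}I$ changes $G$, $p_i$, and $w_{ij}$ by at most $N^{-K/2+O(1)}$. We may thus integrate (\ref{eq:hess}) along any segment of regular parameters, singular or not. The price is an additive error $N^{-K}$, where $K$ can be any fixed constant.

Given a division of the indices into pairs and singles, call $(i,j)$ a \emph{cross entry} if $i\ne j$ and $\{i,j\}$ is not a pair. Define
\begin{equation}
\M=\frac1L\sum_{\text{cross}}h(d_{ij}),\qquad h(r)=L|r|-1+e^{-L|r|},
\label{eq:mass}
\end{equation}
where the sum is over ordered entries. Note that $r^2=O(h(r)/L)$ for $|r|\le2$. If $r_0=o(1/L)$, then
\begin{equation}
L^2r^2\int_0^1(1-\theta)g(r_0+\theta r)\,d\theta\ge(1-o(1))h(r).
\label{eq:breg}
\end{equation}
To see this, write $h(r)=\int_0^{L|r|}(L|r|-y)e^{-y}dy$ and restrict to $y\le L^{1/4}$.

\subsection{The Best Two-Block Codes}
Let $\chi=2q/N$. For the $k$th pair $\{k^+,k^-\}$, put $x_k=(e_{k^+}+e_{k^-})/\sqrt2$ and $x_k^-=(e_{k^+}-e_{k^-})/\sqrt2$. Let $e_P$ and $e_S$ be the normalized indicators of the paired indices and of the singles. Let $U$ be their span, and let $y\in U$ be a unit vector orthogonal to $\one$.

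The orthogonal complement of $U$ splits into the span of the $x_k^-$, the zero-sum combinations of the $x_k$, and the zero-sum vectors on the singles. Denote the three projectors by $\Pi_-$, $\Pi_0$, and $\Pi_S$. A matrix with the symmetry of (\ref{eq:code}) preserves $U$ and is scalar on each of these three spaces.

Let $\C^\circ$ maximize $G$ among regular codes of one kind. We consider the centered kind when $\chi\le3/\sigma$ and the offset kind when $\chi\ge1/\sigma$. Quantities belonging to $\C^\circ$ carry a circle. Put $v_i=Np_i^\circ\sigma_i^\circ/\sigma=1+O(\eta)$.

\begin{prop}\label{prop:ref}
The code $\C^\circ$ is a critical point of $G$, lies strictly inside the constraints (\ref{eq:regular}), and has distortion (\ref{eq:D}). Its cross correlations are $o(1/L)$, and $\rho^\circ v=0$. Moreover,
\begin{equation}
\Omega^\circ=-p^\circ p^{\circ T}+z_0\Pi_0+z_1yy^T,\qquad N^2z_0=2+o(1).
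\label{eq:Omega}
\end{equation}
For the centered kind, $N^2z_1\le2+o(1)+(1+o(1))\chi L$. For the offset kind, $z_1=0$ and the restriction of $\rho^\circ$ to $U$ has eigenvalues $0$ and $\lambda=(1+o(1))\chi$.
\end{prop}
\begin{IEEEproof}
\emph{Location of the maximum.} Let $\C^0$ have $q$ antipodal pairs and $s$ singles on orthogonal axes, all of norm $\sigma$. Its distribution function on $I$ is $F^0=(2\Phi(b)-1)^q\Phi(b)^s$. At $\C^0$, the derivative of $G$ in each norm is $\Ot(N^{-2})$. The derivative in a cross correlation is $-\int F^0h_ih_j\,dt$, where $h_i=\phi(b)/\Phi(b)$ for a single and $h_i=\phi(b)/(2\Phi(b)-1)$ otherwise. The derivative in a pair correlation is smaller than every power of $N$.

Consider a regular code of the chosen kind, and let $T$ be the restriction of its $\rho$ to $U$. Its cross correlations sum to $\one^T\rho\one-s-2e_P^T\rho e_P$. Along the segment from $\C^0$ to this code, with increments $d$ and $\delta$,
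\[
2N^2G'(0)=W(s-\one^T\rho\one)+\Ot\big(1+\tr T+\sqrt N\|\delta\|\big),
\]
where $W=N^2\int F^0\phi(b)^2dt\sim L$. Also $\|d\one\|^2\le2\|\rho\|\,\one^T\rho\one+2N$. The pair entries of $d$ are at most $\tr T/q$, and $T=0$ for the centered kind. Since $\tr T\le1+\sqrt2\|d\|$, we get $\tr T+\|d\|=O(1+\sqrt\M)$. Lemma~\ref{lem:hess} and (\ref{eq:breg}) now give
\begin{equation}
2N^2\big(G-G(\C^0)\big)\le Ws-c_*(L\M+N\|\delta\|^2)+\Ot(1).
\label{eq:family}
\end{equation}

Each kind contains a code with $\delta=0$, cross correlations $O(1/N)$, and $\one^T\rho\one=O(1)$. For the offset kind, subtract the mean from $\C^0$ and restore the norms. For such a code the same expansion gives $Ws+\Ot(1)$. Hence $\|d\|^2+N\|\delta\|^2\lesssim1$ at $\C^\circ$. A correlation as large as $L^{-1/3}/2$ would subtract a further $e^{\sqrt L}$ in (\ref{eq:family}). So $\C^\circ$ satisfies each bound in (\ref{eq:regular}) with a factor of two to spare.

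The gradient of $G$ at $\C^\circ$ has the symmetry of the code and is therefore tangent to the family. It must vanish, so $\Omega^\circ\Sigma^\circ=0$ and $\rho^\circ v=0$. Since $G(\C^0)=L/2+O(1/N)$, formula (\ref{eq:D}) also follows.

\emph{The gradient matrix.} The relation $\Omega^\circ\Sigma^\circ=0$ makes $\Omega^\circ$ vanish on the ranges of $\Pi_-$ and $\Pi_S$. With $\Omega^\circ\one=-p^\circ$, this gives the form (\ref{eq:Omega}). Comparing entries shows that $z_0/2$ is the weight between different pairs minus the weight within a pair. (For $q=1$, $\Pi_0=0$ and $z_0$ may be chosen freely.)

For the centered kind, the cross correlations are $0$ and $-1/(s-1)$. For the offset kind, those involving a paired index are $\Ot(N^{-1/2})$, since $\|d\|\lesssim1$ and $q\ge N/L$. It remains to treat two singles $i,j$ in the offset kind. If the two centroids differ, $\Omega^\circ\Sigma^\circ=0$ gives $z_1=0$. If they coincide, then $\rho^\circ_{ij}<0$, and $z_1\le0$ because separating them cannot increase $G$. Now $w_{ij}^\circ=(p_i^\circ)^2-z_1y_i^2$. In both cases Lemma~\ref{lem:hess} gives $\rho^\circ_{ij}=o(1/L)$. The lemma also gives $N^2z_0=2+o(1)$.

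\emph{The values of $z_1$ and $\lambda$.} Put $\lambda=\tr T^\circ$. If $s=1$, the centroids differ and $e_S^T\rho^\circ e_S=1$, so $z_1=0$ and $\lambda=1+o(1)$. Let $s\ge2$. Choose a unit vector $y'\in U$ orthogonal either to $\one$ or to $v$, with entries $y'_P$ and $y'_S$. Differentiate $G$ in the zero-diagonal direction
\[
d'=y'y'^T-2y_P'^2\,\Pi_--\frac{s}{s-1}\,y_S'^2\,\Pi_S .
\]
At $\C^0$, twice the derivative is $-\int F^0\big[(\sum_ih_iy'_i)^2-4qh_P^2y_P'^2\big]dt$. At $\C^\circ$ it is given by (\ref{eq:Omega}). We have $\|d'\|=O(1)$ and $\|d'\one\|^2=O(\eta^2N)$. Polarizing (\ref{eq:hess}) along the segment between the two codes therefore makes the contribution of $\mathcal R$ equal to $o(1)$. The main term is $L^2y'^T(\rho^\circ-\rho^0)y'$, up to the error displayed below. Thus
\begin{multline*}
(1+o(1))N^2Lz_1-L(v^Ty')^2
=2L(1-\chi)-N^2\!\int F^0\Big(\sum_ih_iy'_i\Big)^2dt\\
-L^2(\lambda-\chi)+o\big(L+L^2(\lambda+\chi)\big).
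\end{multline*}
For the centered kind $\lambda=0$, and the choice $y'\perp v$ gives the bound on $z_1$.

For the offset kind, first choose $y'\perp\one$. The integral term is then $\Ot(1/N)$ and the left side is nonpositive, so $\lambda\ge(1-o(1))\chi$. The centroids therefore differ, and $z_1=0$. The choice $y'\perp v$ now gives $\lambda\le(1+o(1))\chi$.
\end{IEEEproof}

\section{Comparison with Arbitrary Codebooks}
\label{sec:rank}
Let $\C$ be any regular codebook in $\R^n$. Fix a small absolute constant $\gamma>0$, and call $\{i,j\}$ \emph{opposed} if $\rho_{ij}\le-1+\gamma^4$. In that case $\|u_i+u_j\|\le\sqrt2\gamma^2$. Because positive correlations are $o(1)$, every other correlation involving $i$ or $j$ has magnitude below $1.5\gamma^2$. In particular, opposed sets are disjoint. Let $q'$ be their number.

Choose a reference code $\C^\circ$ with $q$ pairs; its kind will be specified later. Label $\C$ so that $\min(q,q')$ of the $q$ pairs are opposed. From now on $d=\rho-\rho^\circ$, $\delta$ is the difference of the norm vectors, and $\M$ is given by (\ref{eq:mass}).

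We have $\|d\one\|^2\le2\|\rho\|\,v^T\rho v+O(\eta^2N\|d\|^2)$. The first term of (\ref{eq:Omega}) contributes $-Lv^T\rho v$ to $2N^2G'(0)$, and this absorbs the corresponding part of $\mathcal R$. Taylor's formula gives
\begin{equation}
\frac{2N^2}{L}\big(G(\C)-G(\C^\circ)\big)\le\Gamma-(1-o(1))\Big(\M+\frac NL\|\delta\|^2\Big)+O(\eta\|d\|^2)+N^{-K},
\label{eq:master}
\end{equation}
where
\[
\Gamma=(2+o(1))\tr(\Pi_0\rho)+N^2z_1\,\tilde y^T\rho\,\tilde y,\qquad \tilde y_i=y_i\sigma_i^\circ/\sigma .
\]
The quantity $\Gamma$ measures the benefit of relaxing the linear dependences of $\C^\circ$. We show that the rank constraint makes it smaller than the cost $\M$.

\subsection{Using the Rank Constraint}
For both kinds, $\ker\rho^\circ$ has dimension $m$. Let $\Pi^\circ$ project onto it, and let $\Pi$ project onto an $m$-dimensional subspace of $\ker\rho$.

If $q<N/L^2$, which occurs only for the centered kind, put $\tilde x_k=x_k$ and $U'=\mathrm{span}(e_S)$. Otherwise put $\tilde x_k=\Pi_0x_k=x_k-e_P/\sqrt q$ and $U'=U\cap\ker\rho^\circ$. In both cases $\Pi^\circ=\sum_k\tilde x_k\tilde x_k^T+\Pi_{U'}$. Define
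\[
\beta_k=\tilde x_k^T\rho\,\tilde x_k,\quad B=\sum_k\beta_k,\quad
\theta_k=\|(I-\Pi)\tilde x_k\|^2,\quad \theta'=\tr\big(\Pi_{U'}(I-\Pi)\big).
\]
Write $\M=\M_0+\M_1$, where $\M_0$ comes from entries with $|d_{ij}|\le L^{-2}$. Call a quantity \emph{negligible} if it is $o(\M+B)$. Finally, put
\[
A=\frac{m\sigma}{N},\qquad
\omega=\begin{cases}0,&\text{centered kind},\\ \M_0/(2A^2),&\text{offset kind}.\end{cases}
\]

\begin{lem}\label{lem:rank}
We have $\|d\|^2=O(\M+B)$. There is an absolute constant $\gamma'>0$ such that, up to negligible terms,
\begin{align}
B+\theta'&\le(\tfrac12-\gamma')\M_1+\omega&&\text{if }q'\le q,\label{eq:few}\\
10B+\theta'&\le\tfrac12\M_1+\omega&&\text{if }q'\ge q.\label{eq:many}
\end{align}
\end{lem}
\begin{IEEEproof}
\emph{Preliminary estimates.} Each row of $d$ has $N^{o(1)}$ entries larger than $L^{-2}$ in magnitude. A unit vector $z$ with $\|z\|_\infty=O(N^{-1/4})$ therefore satisfies
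\begin{equation}
\|dz\|^2\le(2+o(1))\M_0/L+N^{-1/3}\|d\|^2 .
\label{eq:flat}
\end{equation}
Put $\epsilon_k=\|d(x_k-\tilde x_k)\|$. Then $\sum_k\epsilon_k^2$ is either $0$ or $\|de_P\|^2$. Also $|\beta_k-d_{k^+k^-}|\le3\epsilon_k$ and $\beta_k\le8$. With (\ref{eq:flat}), these facts prove that $\|d\|^2=O(\M+B)$ and that $\sum_k\epsilon_k^2$ is negligible.

Call a cross entry \emph{large} if $|d_{ij}|>L^{-1/2}$. The sum of squares of the other cross entries is negligible. Let $\mu_i$ and $r_i$ be the $\ell^1$ and $\ell^2$ norms of the large entries in row $i$. Then $\sum_i\mu_i\le(1+o(1))\M_1$. For pair $k$, write $\bar\mu_k=\mu_{k^+}+\mu_{k^-}$.

Let $f(r)=r^2/(1+r^2)$. Always $f(r_i)\le\mu_i/2$. If $i$ lies in no opposed set, then also $r_i^2\le(1-\gamma^4/2)\mu_i$. Together with $r_i\le\mu_i$, this gives
\begin{equation}
f(r_i)\le(\tfrac12-\gamma')\mu_i
\label{eq:strict}
\end{equation}
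for some $\gamma'\in(0,\frac14)$ depending only on $\gamma$. If $i$ lies in an opposed reference pair, then $r_i^2\le2\gamma^2\mu_i$.

We repeatedly use one observation. If $z+z'$ lies in the range of $\rho$, then
\begin{equation}
\|\Pi z\|\le\|(1-t)z-tz'\|\quad\text{for all real }t.
\label{eq:dist}
\end{equation}
For a unit vector $z$ orthogonal to $z'$, the best $t$ gives $\|\Pi z\|^2\le f(\|z'\|)$.

\emph{Singles.} For a single $i$, let $g_i=(I-\Pi^\circ)e_i$, so that $\|g_i-e_i\|=O(N^{-1/2})$. Let $\lambda_S=1+o(1)$ be the eigenvalue of $\rho^\circ$ on the range of $\Pi_S$, with $\lambda_S=1$ if $s=1$. The pseudoinverse of $\rho^\circ$ sends $e_i$ to $e_i/\lambda_S+g_i'$, where $g_i'\in U$. Hence $g_i+de_i/\lambda_S+dg_i'$ lies in the range of $\rho$.

We claim that $\sum_i\|dg_i'\|^2$ is negligible. For the centered kind it is $O(\|de_S\|^2)$, and (\ref{eq:flat}) applies. For the offset kind, let $\hat v=v/\|v\|$, and let $\hat y\in U$ be a unit vector orthogonal to it. The sum is then
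\[
O\big(\|d\hat v\|^2+\chi(\lambda^{-1}-\lambda_S^{-1})^2\|d\hat y\|^2\big).
\]
If $s\ge\sqrt N$, use (\ref{eq:flat}) and $\chi/\lambda^2=O(\sqrt L)$. If $s<\sqrt N$, use $\lambda=1+o(1)$. This proves the claim.

By (\ref{eq:dist}) with $t=1/(1+r_i^2)$, we obtain $\sum_i\|\Pi g_i\|^2\le\sum_if(r_i)$ up to negligible terms, with both sums over the singles.

For the centered kind, $\sum_ig_ig_i^T=\Pi_S$. For the offset kind, $\sum_ig_ig_i^T=\Pi_S+\hat\chi\,\hat y\hat y^T$, where $1-\hat\chi\sim1-\chi$. In that case
\[
(1-\hat\chi)\|\Pi\hat y\|^2\le(1-\hat\chi)\|d\hat y\|^2/\lambda^2 ,
\]
which is at most $\omega$ plus a negligible term. This follows from (\ref{eq:flat}) if $s\ge\sqrt N$, and from $1-\hat\chi=o(1)$ otherwise.

Since $\Pi$ and $\Pi^\circ$ have equal rank, $\tr(\Pi^\circ(I-\Pi))=\tr(\Pi(I-\Pi^\circ))$. We have therefore shown that, up to negligible terms,
\begin{equation}
\sum_k\theta_k+\theta'\le\sum_{\text{singles}}f(r_i)+\sum_k\|\Pi x_k^-\|^2+\omega .
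\label{eq:count}
\end{equation}

\emph{Opposed pairs.} Since $\rho\Pi=0$ and $\rho\tilde x_k=d\tilde x_k$,
\[
\beta_k\le\sqrt{\theta_k}\,\|d\tilde x_k\|\le\sqrt{\theta_k}\,(\beta_k+a_k),
\]
where $a_k$ is $4\epsilon_k$ plus the $\ell^2$ norm of the cross entries in rows $k^+$ and $k^-$. If $a_k\le\beta_k$, then $\theta_k\ge\frac14$ and $\beta_k\le5\gamma^4$. Otherwise $\beta_k\le2\sqrt{\theta_k}\,a_k$. In both cases $\beta_k\le\gamma\theta_k+a_k^2/\gamma$. The identity $\Pi\rho x_k^-=0$ gives $\|\Pi x_k^-\|\le a_k$. Up to errors with negligible sum, therefore,
\begin{equation}
\beta_k\le\gamma\theta_k+O(\gamma)\bar\mu_k,\qquad \|\Pi x_k^-\|^2\le O(\gamma^2)\bar\mu_k .
\label{eq:true}
\end{equation}

\emph{Other pairs.} These occur only when $q'<q$, so their members lie in no opposed set. For $i=k^\pm$, apply (\ref{eq:dist}) with $z=e_i$ and $z+z'=\rho e_i$. The cross entries in row $i$ of $\rho^\circ$ have norm $o(1)$. The argument for (\ref{eq:strict}) thus gives
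\[
\|\Pi e_i\|^2\le(\tfrac12-\gamma')\big(|\rho_{k^+k^-}|+\mu_i\big).
\]
Also $\beta_k=1+\rho_{k^+k^-}$ and $\theta_k=1-\|\Pi x_k\|^2$. These three relations hold up to $o(1)$ per pair and errors with negligible sum. Because $1+\rho_{k^+k^-}>\gamma^4$, there are $O(\M+B)$ such pairs, and all the errors are negligible in total. Using $\rho_{k^+k^-}\le o(1)$ and $\|\Pi x_k\|^2+\|\Pi x_k^-\|^2=\|\Pi e_{k^+}\|^2+\|\Pi e_{k^-}\|^2$, we get
\begin{equation}
\beta_k+\|\Pi x_k^-\|^2\le\theta_k+(\tfrac12-\gamma')\bar\mu_k .
\label{eq:fake}
\end{equation}

For small $\gamma$, (\ref{eq:true}) implies (\ref{eq:fake}) for opposed pairs as well. If $q'\le q$, every single satisfies (\ref{eq:strict}), and adding (\ref{eq:fake}) over all pairs to (\ref{eq:count}) proves (\ref{eq:few}). If $q'\ge q$, every pair satisfies (\ref{eq:true}), and (\ref{eq:count}) with $f(r_i)\le\mu_i/2$ proves (\ref{eq:many}).
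\end{IEEEproof}

\subsection{Choosing the Kind}
Let $\varepsilon>0$ be small compared with $\gamma'$. Choose the centered reference if $A\le1-\varepsilon$ and the offset reference if $A\ge1+\varepsilon$. Between these values, choose the centered reference if $q'\le m-1$ and the offset reference otherwise. We claim that
\begin{equation}
\Gamma\le(1-c_*)\M ,
\label{eq:claim}
\end{equation}
with $c_*$ depending only on $\varepsilon$. Lemma~\ref{lem:rank} gives $B+\theta'=O(\M)$, so negligible terms may be omitted.

For the offset kind, $\Gamma=2B$. If $q'\ge q$, then (\ref{eq:many}) gives $\Gamma\le\M/5$. Otherwise $A\ge1+\varepsilon$, and (\ref{eq:few}) gives
\[
\Gamma\le(1-2\gamma')\M_1+\M_0/A^2 .
\]

For the centered kind, every unit vector $z\in U'$ satisfies $z^T\rho z\le\sqrt{\theta'}\,\|dz\|$, which is negligible by (\ref{eq:flat}). If $q<N/L^2$, then $N^2z_1\le2+o(1)$, so $\Gamma\le2\tr(\Pi^\circ\rho)=2B$. Otherwise $\tilde y\in U'$, and we use the bound on $z_1$ together with (\ref{eq:flat}). In both cases
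\[
\Gamma\le2B+2A\sqrt{2\theta'\M_0}\le2B+\frac{2A^2}{1-\varepsilon}\,\theta'+(1-\varepsilon)\M_0 .
\]
If $q'\le q$, then (\ref{eq:few}) bounds the first two terms by $(1-2\gamma')(1+\varepsilon)^2(1-\varepsilon)^{-1}\M_1$. Otherwise $A\le1-\varepsilon$, and (\ref{eq:many}) bounds them by $(1-\varepsilon)\M_1$. This proves (\ref{eq:claim}).

\subsection{Completing the Proof}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By (\ref{eq:master}) and (\ref{eq:claim}), every regular codebook in $\R^n$ and its chosen reference satisfy
\begin{equation}
G(\C)\le G(\C^\circ)-N^{-4}\|\Sigma-\Sigma^\circ\|^2+N^{-K}.
\label{eq:final}
\end{equation}
It remains to remove the additive error.

Let $\C$ be optimal. It is regular by Proposition~\ref{prop:reg}, so $\|\Sigma-\Sigma^\circ\|^2\le N^{4-K}$. View codebooks as $N\times n$ matrices, and transform $\C$ orthogonally to be as close as possible to $\C^\circ$. Then $\C=\C^\circ+r_1Z$, where $\|Z\|=1$, the matrix $\C^{\circ T}Z$ is symmetric, and $0\le r_1\le N^{-K/4+O(1)}$.

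Suppose $r_1>0$. By Proposition~\ref{prop:ref}, the singular values of $\C^\circ$ are at least $1$. The symmetry of $\C^{\circ T}Z$ then gives $\|\C^\circ Z^T+Z\C^{\circ T}\|\ge1$.

Let $\varphi(r)=G(\C^\circ+rZ)$. We have $\varphi'(0)=0$, and $\varphi''$ is Lipschitz near $0$ with constant $N^{O(1)}$. For a large constant $K_1$, the codebook $\C^\circ+N^{-K_1}Z$ is regular and has the same opposed sets as $\C$. It therefore has the same reference, and (\ref{eq:final}) applies to it. Taking $K$ much larger than $K_1$ gives $\varphi''(0)\le-N^{-5}$. Hence $\varphi(r_1)<\varphi(0)$, contrary to optimality. Thus $\C=\C^\circ$.

We fixed one reference of each kind, which proves part~1. Part~2 follows from the rule for choosing the kind, since $A=m\sigma/(n+m)$ and $\sigma\sim\sqrt{2\ln n}$. Formula (\ref{eq:D}) was proved in Proposition~\ref{prop:ref}.
\end{IEEEproof}

\section{Conclusions}
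\label{sec:concl}
For a Gaussian source in sufficiently high dimension and $n+2\le N\le2n-1$, the optimal VQ is a union of two permutation codes on separate blocks. Its design reduces from $nN$ real parameters to at most four, and exact encoding takes linear time.

The proof gives no useful value for $n_0$, and it does not decide which kind wins inside the transition window. It also stops at $2n$ codewords, beyond which antipodal pairs cannot supply all the required linear dependences. Whether a few initial codewords suffice for larger codebooks is left open.

\appendix[Proof of Lemma~\ref{lem:hess}]
Let $\Phi_\rho$ be the distribution function of $(\xi_1,\ldots,\xi_N)$, evaluated at $\mathbf b=(b_i(t))_i$, and let $\partial_i=\partial/\partial b_i$. Plackett's identity \cite{Plackett} states that $\partial\Phi_\rho/\partial\rho_{ij}=\partial_i\partial_j\Phi_\rho$. Thus
\begin{equation}
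-G''=\int\Big[\Big(\sum_{i<j}d_{ij}\partial_i\partial_j+\sum_i\dot b_i\partial_i\Big)^2+\sum_i\ddot b_i\partial_i\Big]\Phi_\rho\,dt,
\label{eq:plackett}
\end{equation}
where $\dot b_i=(\frac12-t/\sigma_i^2)\delta_i$ and $\ddot b_i=2t\delta_i^2/\sigma_i^3$. On $I$ we have $b_i=b+\Ot(N^{-1/3})$. Call $(i,j)$ \emph{light} if $|\rho_{ij}|\le\eta^2$. Each row has $N^{o(1)}$ entries that are not light, and its $\ell^1$ norm is at most $N^{1/2+o(1)}$.

\emph{Joint densities.} Let $T$ be a set of at most four indices, and let $\phi_T$ be the density of $\xi_T$ at $\mathbf b_T$. On $I$, the product of $\phi_T$ with any fixed power of $\|\rho_T^{-1}\|$ is at most $N^{-|T|+o(1)}$. Indeed,
\[
\mathbf b_T^T\rho_T^{-1}\mathbf b_T\ge\frac{(z^T\mathbf b_T)^2}{z^T\rho_Tz}\quad\text{for all }z\ne0 .
\]
If the least eigenvalue of $\rho_T$ is at least $L^{-1/4}$, take $z=\one$. Otherwise let $z$ consist of the absolute values of a corresponding unit eigenvector. Since positive correlations are at most $L^{-1/3}$, we have $z^T\rho_Tz\le2L^{-1/4}$. The quadratic form is then at least $c_*L^{5/4}$, which overwhelms every power of $N^K$.

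\emph{Repeated derivatives.} Write $\partial_T=\prod_{i\in T}\partial_i$. Then $\partial_T\Phi_\rho=\phi_TQ_T$, where $Q_T$ is the probability that all other coordinates are below their thresholds, given $\xi_T=\mathbf b_T$. The differential equation of the Gaussian density gives
\[
\sum_{l=1}^N\rho_{il}\,\partial_l\partial_T\Phi_\rho=-b_i\,\partial_T\Phi_\rho,\qquad i\in T .
\]
Invert $\rho_T$ to solve for the repeated derivatives, and do so twice if necessary. Each new index $l\notin T$ contributes a density factor $N^{-1+o(1)}$ and coefficients of total size $N^{1/2+o(1)}$. Hence each derivative $\partial^\alpha$ in (\ref{eq:plackett}), with support $T$, satisfies
\begin{equation}
\partial^\alpha\Phi_\rho=(\partial^{\alpha-\one_T}\phi_T)\,Q_T+O(N^{-|T|-1/3}),\qquad |\partial^\alpha\Phi_\rho|\le N^{-|T|+o(1)} .
\label{eq:deriv}
\end{equation}

\emph{Conditional probabilities.} Suppose all entries within $T$ are light, or $T=\{i,j\}$ with $\rho_{ij}\ge-\frac12$. Then $Q_T=F_0+O(N^{-1/6})$ on $I$.

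To prove this, note that $\rho_T^{-1}\mathbf b_T$ has positive entries of size $O(b)$. Every other coordinate thus has conditional mean at most $o(b)$, and it exceeds its threshold with probability at most $N^{-1+o(1)}$. Discard the at most $N^{2/5+o(1)}$ coordinates having a correlation larger than $N^{-1/5}$ in magnitude with some member of $T$. For the rest, conditioning changes the means by $\Ot(N^{-1/5})$ and the covariances by $O(N^{-2/5})$. Interpolate their correlations to zero using Plackett's identity and the density bound. This changes the probability by at most $N^{8/5}N^{-2+o(1)}$, and the claim follows.

The claim includes $T=\emptyset$. By Lemma~\ref{lem:tail}, the part of (\ref{eq:layer}) outside $I$ is constant up to an error smaller than every power of $N$. This remains true in a neighborhood of radius $N^{-K}/2$, where derivatives up to third order are bounded by powers of $N$. By finite differences, the first two derivatives of that part are also smaller than every power of $N$. We may therefore integrate over $I$ only.

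\emph{Diagonal terms.} For $|\rho_{ij}|\le L^{-1/3}$,
\[
\phi_{\{i,j\}}\sim\phi(b)^2\exp\Big(\frac{b^2\rho_{ij}}{1+\rho_{ij}}\Big),\qquad \partial_i\partial_j\phi_{\{i,j\}}\sim b^2\phi_{\{i,j\}} .
\]
For $\rho_{ij}<-L^{-1/3}$, both quantities are $O(\eta^2N^{-2})$. Integration gives the coefficient of $d_{ij}^2$ in (\ref{eq:hess}). It also gives the stated estimates for $w_{ij}=(\sigma_i\sigma_j)^{-1}\int\partial_i\partial_j\Phi_\rho\,dt$ and $p_i=\sigma_i^{-1}\int\partial_i\Phi_\rho\,dt$.

\emph{Remaining terms.} In every other term of (\ref{eq:plackett}), replace $\partial^\alpha\Phi_\rho$ with $F_0\prod_{i\in T}\phi^{(\alpha_i-1)}(b)$. By (\ref{eq:deriv}), the error is $\Ot(\eta^2N^{-|T|})$ when all entries within $T$ are light. It is at most $N^{-|T|+o(1)}$ otherwise. In the latter sums, one index has only $N^{o(1)}$ possible values once the others are fixed. The Cauchy--Schwarz inequality therefore saves a factor $N^{-1/2+o(1)}$. After integration, the total error is
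\[
O\big(\eta N^{-2}(\|d\|^2+N\|\delta\|^2)\big).
\]
The same bound covers the terms added by allowing summation indices to coincide. The resulting integrand is $F_0$ times
\[
\phi(b)\sum_i\ddot b_i-b\phi(b)\sum_i\big(\dot b_i+\phi(b)(d\one)_i\big)^2
+\Big(\phi(b)\sum_i\dot b_i+\tfrac12\phi(b)^2\,\one^Td\one\Big)^2 .
\]
The first term integrates to $(1+o(1))\|\delta\|^2/N$. Since $\dot b_i=O((|\tau|/L+N^{-1/3})\delta_i)$, the other two integrate to $O(\|\delta\|^2/(LN)+L^2\|d\one\|^2/N^3)$. This proves (\ref{eq:hess}).

\end{document}
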